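# The permissible regions of Dagum-type families of isotropic correlation functions

Claude

*Autonomous unpublished manuscript*

Let $g_1,\dots,g_m$ be continuous functions on $[0,\infty[$ which vanish at $0$, are positive elsewhere and tend to $1$ at infinity. For non-zero $p\in[0,\infty[^m$, the function

$$\rho_p(x)=1-g_1(x)^{p_1}\cdots g_m(x)^{p_m}$$

gives an isotropic correlation function $\rho_p(\|\mathbf x\|^2)$ on every $\mathbb R^d$ precisely when it is completely monotonic. The Dagum function has this form with $m=1$. We find, for every $m$, all the sets which can be the region of complete monotonicity of such a family. They are the compact sets $D\subset[0,\infty[^m$ which contain $0$ and have the following property: a non-negative combination $q$ of points $p^{(1)},\dots,p^{(k)}\in D$ belongs to $D$ whenever all the differences $p^{(i)}-q$ lie in the closed convex cone generated by $D$. Each such set is attained by a family which, for every parameter outside the set, fails to be positive definite already on the line. As a consequence, we decide exactly when the Bernstein property of some products of powers, with exponents in a given compact subset of $[0,\infty[^m$, forces that of another.

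*Keywords:* Bernstein function; completely monotonic function; Dagum family; isotropy; logarithmic convexity; variogram

## 1. Introduction

Since the work of Schoenberg [9], isotropic models which are valid in all Euclidean spaces have been described by two convex cones. Completely monotonic functions give the covariances, and Bernstein functions give the variograms. Integral representations settle the additive structure of both cones. Products behave differently in the two cases: a product of covariances is a covariance, but a product of variograms need not be a variogram.

The Dagum function of Porcu, Mateu, Zini and Pini [6],

$$\rho(\beta,\gamma)(x)=1-\left(\frac{x^\beta}{1+x^\beta}\right)^\gamma, \tag{1.1}$$

leads to a multiplicative question of this kind, because its parameter $\gamma$ is an exponent of the variogram. Berg, Mateu and Porcu [3] gave necessary conditions and sufficient conditions for (1.1) to be completely monotonic. In particular, they found permissible values with $\beta>1$, where the function is not a Stieltjes function. The spectral density of the model is studied in [4].

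We consider all the families built in this way, with any number of exponents. Write $\mathbb R^m_+=[0,\infty[^m$ and $|p|=p_1+\dots+p_m$. By a *generator* we mean a vector $g=(g_1,\dots,g_m)$ of continuous functions on $[0,\infty[$ such that $g_j(0)=0$, $g_j(x)>0$ for $x>0$, and $g_j(x)\to1$ as $x\to\infty$. Monotonicity is not assumed. The associated *Dagum-type family* is

$$\rho_p=1-g^p,\qquad g^p=g_1^{p_1}\cdots g_m^{p_m},\qquad p\in\mathbb R^m_+, \tag{1.2}$$

where $0^0=1$. Let $D_d(g)$ be the set of $p\in\mathbb R^m_+$ for which $\rho_p(\|\mathbf x\|^2)$ is positive definite on $\mathbb R^d$. Let $D(g)$ be the set of $p\in\mathbb R^m_+$ for which $\rho_p$ is completely monotonic. By Schoenberg's theorem,

$$D_1(g)\supset D_2(g)\supset\cdots\supset\bigcap_{d\ge1}D_d(g)=D(g). \tag{1.3}$$

We call $D(g)$ the *permissible region*, and we ask which sets can occur as permissible regions.

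It is classical that $D(g)$ is closed and star-shaped with respect to $0$. Berg [2] proved that the Stieltjes cone is logarithmically convex, and hence the part of $D(g)$ where $\rho_p$ is a Stieltjes function is convex. The whole region need not be convex. For $g_1=1-e^{-x}$ and $g_2=1-e^{-\sqrt2x}$, the coefficient of $e^{-(1+\sqrt2)x}$ in $\rho_p$ is $-p_1p_2$, and $D(g)$ consists of two segments. Porcu and Schilling [7] obtained permissible products of variograms by taking powers of the arguments of the factors. An analogous question, about the possible sets of positive semidefinite entrywise powers of a fixed matrix, is raised by Baslingker and Dan [1]. We know of no earlier description of the possible regions $D(g)$ for $m\ge2$.

To state the answer, let $\operatorname{cone}E$ denote the set of finite non-negative combinations of points of $E$, with $\operatorname{cone}\emptyset=\{0\}$.

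**Definition 1.** *Let $A\subset\mathbb R^m_+$ be compact with $0\in A$, and let $W(A)$ be the closure of $\operatorname{cone}A$. The hull of $A$ is*

$$\widehat A=\bigl\{q\in\mathbb R^m_+ \bigm| q\in\operatorname{cone}\bigl(A\cap(q+W(A))\bigr)\bigr\}. \tag{1.4}$$

*Clearly $A\subset\widehat A$. We call $A$ saturated if $\widehat A=A$.*

Our main result, Theorem 7, says that **the permissible regions are exactly the saturated sets**. More precisely, for every $A$ as in Definition 1, the inclusion $A\subset D(g)$ implies $\widehat A\subset D(g)$, and there is a generator with $D_d(g)=D(g)=\widehat A$ for all $d$. If only $D(g)=\widehat A$ is required, the family can be given the same power laws at $0$ and at infinity as a Dagum function with $\beta=1$.

Formula (1.4) is therefore a complete list of the implications between the Bernstein properties of the products $g^p$. For finite $A$, each case is decided by linear programming. For instance, if $f$, $h$, $f^2h$ and $fh^2$ are Bernstein functions, then so is $fh$. In contrast, one can prescribe arbitrarily which of the products of two or more distinct factors, taken from $m$ Bernstein functions, are again Bernstein functions.

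The necessity of saturation is proved for $D(g)$, and we do not assert it for the regions $D_d(g)$ in a fixed dimension. Nor do we compute the region of a given family such as (1.1).

Section 2 recalls the classes of functions involved and proves necessity, which is the easy half. In Section 3, we construct an auxiliary family of power series which excludes one given point outside $\widehat A$. In Section 4, countably many of these families are combined into one generator, and the main result follows. Section 5 contains examples and a comparison with the Stieltjes case.

## 2. Completely monotonic functions and products of Bernstein functions

The facts recalled here can be found in [8], Chapters 1–3 and 6.

The class $\mathcal C$ of *completely monotonic* functions consists of the $C^\infty$-functions $f$ on $]0,\infty[$ with $(-1)^nf^{(n)}\ge0$ for all $n\ge0$. These are the Laplace transforms of positive measures on $[0,\infty[$. The class is stable under sums, products and pointwise limits. A positive $C^\infty$-function with $-(\log f)'\in\mathcal C$ is called *logarithmically completely monotonic*, and it belongs to $\mathcal C$ (cf. [5]).

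The class $\mathcal B$ of *Bernstein functions* consists of the non-negative $C^\infty$-functions $h$ on $]0,\infty[$ with $h'\in\mathcal C$. Functions in $\mathcal C$ or $\mathcal B$ extend holomorphically to the right half-plane. If $h\in\mathcal B$ is positive, then $h^t\in\mathcal B$ for $0\le t\le1$ and $h^{-t}\in\mathcal C$ for $t\ge0$. For a generator $g$, we have $g^p(x)\to1$ at infinity, so that

$$D(g)=\{p\in\mathbb R^m_+\mid g^p\in\mathcal B\}.$$

The class $\mathcal S$ of *Stieltjes functions* consists of the functions $a+\int_0^\infty(x+t)^{-1}\,d\mu(t)$, where $a\ge0$ and $\mu$ is a positive measure. A function $h$ with $h(x)/x\in\mathcal S$ is called a *complete Bernstein function*, and it belongs to $\mathcal B$. We use the following form of [8], Theorems 6.2 and 6.10.

**Theorem 1.** *A positive function $h$ on $]0,\infty[$ is a complete Bernstein function if and only if $\log h$ extends holomorphically to $\mathbb C\setminus\,]-\infty,0]$ with $0\le\Im\log h\le\pi$ in the upper half-plane. In particular, if $\eta$ is a real integrable function with bounded support, then*

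$$\exp\left(-\int_0^\infty\frac{\eta(t)}{x+t}\,dt\right) \tag{2.1}$$

*is a complete Bernstein function if and only if $0\le\eta\le1$ almost everywhere.*

The next observation rests on the device used in [3], formula (4.14), of differentiating the variogram and factoring the derivative.

**Theorem 2.** *Let $h_1,\dots,h_k\in\mathcal B$ be positive, let $\lambda_1,\dots,\lambda_k\ge0$, and put $h=h_1^{\lambda_1}\cdots h_k^{\lambda_k}$. If $h/h_i\in\mathcal C$ for every $i$, then $h\in\mathcal B$.*

**Proof.** We have $h'=\sum_i\lambda_i\,(h/h_i)\,h_i'\in\mathcal C$. $\square$

**Theorem 3.** *The following statements hold:*

(i) *if $A$ is as in Definition 1 and $g_1,\dots,g_m$ are positive functions on $]0,\infty[$ with $g^p\in\mathcal B$ for all $p\in A$, then $g^q\in\mathcal B$ for all $q\in\widehat A$;*

(ii) *for every generator $g$, the set $D(g)$ is compact, contains $0$ and is saturated.*

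**Proof.** (i) For $p\in A$ and $t\ge0$, we have $g^{-tp}\in\mathcal C$. Taking products and limits, we get $g^{-w}\in\mathcal C$ for all $w\in W(A)$. Let $q=\sum_i\lambda_ip^{(i)}$ with $\lambda_i\ge0$, $p^{(i)}\in A$ and $p^{(i)}-q\in W(A)$. Theorem 2 then applies to $h_i=g^{p^{(i)}}$ and $h=g^q$.

(ii) Clearly $0\in D(g)$, and $D(g)$ is closed because $\mathcal C$ is stable under pointwise limits. Choose $x_0\in\,]0,1[$ such that $g_j(1)\ge e\,g_j(x_0)$ for all $j$. If $p\in D(g)$, then $g^p$ is non-negative and concave, so

$$e^{|p|}\le g^p(1)/g^p(x_0)\le1/x_0.$$

Thus $D(g)$ is bounded. It is saturated by (i). $\square$

***Remark 1.*** Theorem 2 gives permissible Dagum models with several scales and $\beta>1$. Let $1<\beta<2$ and $\gamma>0$ be such that (1.1) is completely monotonic; a range of such pairs is given in [3], Theorem 9(iii). For scales $s_j>0$, put $g_j(x)=x^\beta/(s_j^\beta+x^\beta)$. Then

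$$(\log g_j)'(x)=\beta\int_0^\infty e^{-xt}\psi_\beta(s_jt)\,dt,\qquad \psi_\beta(t)=\sum_{k\ge1}\frac{(-1)^{k-1}t^{k\beta}}{\Gamma(k\beta+1)}.$$

The function $\psi_\beta$ tends to $1$ at infinity ([3], Section 4). Since $x^{-\beta/2}(1+x^\beta)^{-1}\in\mathcal C$ ([3], Theorem 3), $\psi_\beta$ is a fractional integral of order $1-\beta/2$ of a non-negative function. As it is positive near $0$, it has no zeros on $]0,\infty[$. Therefore

$$M=\max_{i,j}\,\sup_{t>0}\frac{\psi_\beta(s_jt)}{\psi_\beta(s_it)}<\infty.$$

If $q\in\mathbb R^m_+$ and $|q|\le\gamma/M$, then each $g^q/g_i^\gamma$ is logarithmically completely monotonic. Theorem 2 with $h_i=g_i^\gamma$ gives $q\in D(g)$.

## 3. An auxiliary family of power series

Throughout this section, $A\subset\mathbb R^m_+$ is compact with $0\in A$, and $q\in\mathbb R^m_+\setminus\widehat A$. Note that $q\ne0$. We shall construct a vector $Q$ of power series such that $1-e^{-p\cdot Q}$ has non-negative coefficients for all $p\in A$, but not for $p=q$.

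We begin by expressing the condition $q\notin\widehat A$ through linear inequalities.

**Lemma 1.** *There exist a linear form $\ell$ on $\mathbb R^m$, vectors $a_1,\dots,a_n\in\mathbb R^m$ with $n\ge1$, and a number $\delta>0$ such that:*

(i) $\ell(q)<0$;

(ii) $0\le a_k\cdot p\le1$ *for all $p\in A$ and all $k$;*

(iii) *if $p\in A$ and $\ell(p)\le0$, then $a_k\cdot(q-p)\ge\delta$ for some $k$.*

**Proof.** Put $W=W(A)$ and $E=A\cap(q+W)$. The convex hull of $E$ is compact. It does not contain $0$, because $|p|\ge|q|>0$ on $E$. Hence $\operatorname{cone}E$ is closed. Since $q\notin\operatorname{cone}E$, some linear form is non-negative on $E$ and negative at $q$. Adding a small positive multiple of $p\mapsto|p|$, we get a form $\ell$ with $\ell>0$ on $E$ and $\ell(q)<0$.

The set $F=\{p\in A\mid\ell(p)\le0\}$ is compact and contains $0$. If $p\in F$, then $p\notin E$, that is, $p-q\notin W$. There is therefore a vector $a$ with $a\cdot w\ge0$ for all $w\in W$ and $a\cdot(q-p)>0$. After multiplication by a positive constant, $a$ satisfies (ii). The strict inequality persists in a neighborhood of $p$, so compactness of $F$ gives (iii). $\square$

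We next construct complete Bernstein functions which grow like $x^{a_k\cdot p}$ on the $k$th of $n$ consecutive intervals. On a logarithmic scale, each interval is much longer than all the following ones together. For $L>1$, define $0<t_0<\dots<t_n=1/2$ by $\log(t_k/t_{k-1})=L^{n+1-k}$, and put

$$b_p(x)=\prod_{k=1}^n\left(\frac{x+t_{k-1}}{x+t_k}\right)^{a_k\cdot p},\qquad p\in\mathbb R^m. \tag{3.1}$$

This is (2.1) with $\eta=a_k\cdot p$ on $]t_{k-1},t_k[$ and $\eta=0$ elsewhere. By Lemma 1(ii) and Theorem 1,

$$b_p\in\mathcal B\qquad\text{for }p\in A. \tag{3.2}$$

**Lemma 2.** *If $L$ is large enough, there are linear forms $w_0,\dots,w_n$ on $\mathbb R^m$, of which $w_0,\dots,w_{n-1}$ are positive multiples of $p\mapsto|p|$, such that*

$$\sum_{k=0}^nw_k(p)\,b_p(t_k)\ge0\quad\text{for }p\in A,\qquad\qquad\sum_{k=0}^nw_k(q)\,b_q(t_k)<0. \tag{3.3}$$

**Proof.** Let $H$ be the maximum of the absolute values of $a_i\cdot(q-p)$ over $p\in A$ and $1\le i\le n$. Put $r_k(p)=b_p(t_k)/b_q(t_k)$, so that

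$$\log r_k(p)=\sum_{i=1}^na_i\cdot(q-p)\,\log\frac{t_k+t_i}{t_k+t_{i-1}}.$$

The last logarithm lies in $[0,\log2]$ if $i\le k$, and in $[L^{n+1-i}-\log2,\,L^{n+1-i}]$ if $i>k$. In particular,

$$r_n(p)\le2^{nH}\qquad\text{for }p\in A. \tag{3.4}$$

If $p\in A$ and $\ell(p)\le0$, choose $k$ by Lemma 1(iii). For $L>\max(1,nH/\delta)$, we find

$$\log r_{k-1}(p)\ge\delta L^{n+1-k}-nHL^{n-k}-nH\log2\ge\delta L-2nH. \tag{3.5}$$

Fix $\sigma>0$, independent of $L$, such that $n\sigma|q|+\ell(q)<0$. Define

$$w_k(p)=\frac{\sigma|p|}{b_q(t_k)}\quad(0\le k<n),\qquad w_n(p)=\frac{\ell(p)}{b_q(t_n)}.$$

Then

$$\sum_{k=0}^nw_k(p)\,b_p(t_k)=\sigma|p|\sum_{k=0}^{n-1}r_k(p)+\ell(p)\,r_n(p).$$

This is negative for $p=q$, and it is non-negative if $p\in A$ and $\ell(p)\ge0$. There is a constant $c>0$ such that $\ell(p)\ge-c|p|$ on $\mathbb R^m_+$. For the remaining $p\in A$, (3.4) and (3.5) therefore bound the sum from below by

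$$|p|\left(\sigma e^{\delta L-2nH}-c\,2^{nH}\right),$$

which is non-negative for large $L$. $\square$

We fix such an $L$ and convert (3.3) into a statement about Taylor coefficients.

**Lemma 3.** *There exist $N\ge1$ and a vector $P=(P_1,\dots,P_m)$ of real polynomials of degree at most $N$, with $P(0)=0$, such that the coefficients of $z,\dots,z^N$ in $1-e^{-p\cdot P(z)}$ are non-negative for all $p\in A$, while the coefficient of $z^N$ is negative for $p=q$.*

**Proof.** Write

$$G_p(z)=b_p(1-z)=\sum_{\nu\ge0}G_{p,\nu}z^\nu,$$

where the series converges in the disc of radius $1+t_0$. We have $G_{p,0}>0$. By (3.2), $G_{p,\nu}\le0$ for $\nu\ge1$ and $p\in A$.

Put $z_k=1-t_k$, so that $1>z_0>\dots>z_n=1/2$, and define

$$T_p(\nu)=\sum_{k=0}^nw_k(p)\,z_k^\nu,\qquad\nu\ge0.$$

For $p\in A$ and an integer $i\ge0$, Lemma 2 gives

$$\sum_{\nu\ge0}G_{p,\nu}T_p(i+\nu)=\sum_{k=0}^nw_k(p)\,b_p(t_k)\,z_k^i\ge z_n^i\sum_{k=0}^nw_k(p)\,b_p(t_k)\ge0. \tag{3.6}$$

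Here we used that $w_k(p)\ge0$ and $z_k>z_n$ for $k<n$. Lemma 2 also gives $\sum_{\nu\ge0}G_{q,\nu}T_q(\nu)<0$.

Since $w_0$ is a positive multiple of $|p|$ and $z_0>z_n$, we can choose an integer $M\ge0$ so large that

$$T_p(\nu)\ge0\quad\text{for all }\nu>M,\ p\in\mathbb R^m_+,\qquad\text{and}\qquad\sum_{\nu=0}^MG_{q,\nu}T_q(\nu)<0. \tag{3.7}$$

Let $B_p(z)=\sum_{\nu=0}^MT_p(\nu)z^{M-\nu}$. For $0\le i\le M$, the coefficient of $z^{M-i}$ in $B_pG_p$ is

$$\sum_{\nu=0}^{M-i}G_{p,\nu}T_p(i+\nu).$$

For $p\in A$, this sum arises from the left-hand side of (3.6) by omitting non-positive terms, so it is non-negative. For $p=q$ and $i=0$, it is negative by (3.7).

Put $N=2M+1$ and let $R>0$. The function

$$-\log\frac{G_p(z)}{G_p(0)}+Rz^{M+1}B_p(z)$$

is linear in $p$ and vanishes at $z=0$. Its Taylor polynomial of degree $N$ can therefore be written as $p\cdot P(z)$ with $P(0)=0$. We have

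$$1-e^{-p\cdot P(z)}=1-\frac{G_p(z)}{G_p(0)}+\frac{R\,z^{M+1}B_p(z)G_p(z)}{G_p(0)}+O(z^{N+1}).$$

For $p\in A$, all coefficients up to order $N$ are non-negative. For $p=q$, the coefficient of $z^N$ is negative when $R$ is large. $\square$

It remains to control the coefficients of order greater than $N$. This is done by the classical method of majorants.

**Theorem 4.** *There exist $N\ge1$, $\theta>0$ and real power series $Q_1,\dots,Q_m$ without constant terms, each having coefficients whose absolute values sum to at most $\theta$, such that the expansion*

$$U_p(z)=1-e^{-p\cdot Q(z)}=\sum_{\nu\ge1}u_\nu(p)z^\nu \tag{3.8}$$

*satisfies $u_\nu(p)\ge0$ for all $\nu\ge1$ and $p\in A$, while $u_N(q)<0$. Each $Q_j$ can be taken to be a polynomial minus $\theta\sqrt{1-z}$.*

**Proof.** Let $\omega(z)=1-\sqrt{1-z}=\sum_{\nu\ge1}\omega_\nu z^\nu$. The $\omega_\nu$ are positive and have sum $1$. Since $\omega^2=2\omega-z$, induction shows that the coefficient of $z^\nu$ in $\omega^k$ is at most $2^{k-1}\omega_\nu$.

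Take $P$ and $N$ from Lemma 3. Choose $\theta>0$ such that $2\theta|p|\le1$ on $A$. Then choose $s>0$ so small that, for all $j$ and $1\le\nu\le N$, the coefficient of $z^\nu$ in $P_j(sz)$ has absolute value at most $\theta\omega_\nu$. Put

$$Q_j(z)=P_j(sz)+\theta\sum_{\nu>N}\omega_\nu z^\nu.$$

For $\nu\le N$, the coefficient $u_\nu(p)$ is $s^\nu$ times the corresponding coefficient in Lemma 3. For $p\in A$, the series $p\cdot Q$ is majorized coefficientwise by $\theta|p|\omega$. Hence, for $\nu>N$,

$$u_\nu(p)\ge\theta|p|\omega_\nu-\sum_{k\ge2}\frac{(\theta|p|)^k2^{k-1}}{k!}\,\omega_\nu\ge(3-e)\,\theta|p|\,\omega_\nu\ge0.\qquad\square$$

## 4. Dagum-type families and the saturated sets

Let $A\subset\mathbb R^m_+$ again be compact with $0\in A$. The coefficient $u_N(p)$ in Theorem 4 is a polynomial in $p$, so it is negative on a compact neighborhood $K$ of $q$ relative to $\mathbb R^m_+$. We call $(Q,N,K)$ a *test triple*. Note that $0\notin K$. By Lindelöf's theorem, there is a sequence of test triples whose sets $K_1,K_2,\dots$ satisfy

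$$\mathbb R^m_+\setminus\widehat A\subset\bigcup_{k\ge1}K_k. \tag{4.1}$$

The corresponding functions cannot simply be multiplied together, since $\mathcal B$ is not stable under products. The following property allows us to insert them one at a time.

**Definition 2.** *A generator $g$ is $A$-regular, with constant $c>0$, if*

$$(x+c)\bigl(1-g^p(x)\bigr)\in\mathcal C\qquad\text{for all }p\in A.$$

Since $1/(x+c)\in\mathcal C$, this implies $A\subset D(g)$.

Given a generator $g$, a test triple, numbers $0<\varepsilon<1$ and $c'>0$, and an integer $n\ge1$, we define a new generator $\tilde g=g[\varepsilon,c',n]$ by

$$\tilde g_j(x)=g_j(x)\exp\Bigl(-Q_j\bigl(\varepsilon(1+x/c')^{-n}\bigr)\Bigr). \tag{4.2}$$

With $\theta$ as in Theorem 4, we have

$$\bigl|\log\tilde g_j(x)-\log g_j(x)\bigr|\le\theta\varepsilon(1+x/c')^{-n},\qquad x>0. \tag{4.3}$$

**Lemma 4.** *Let $g$ be $A$-regular with constant $c$. If $c'>c$ and $\varepsilon\le(1-c/c')^n$, then $g[\varepsilon,c',n]$ is $A$-regular with constant $c'$.*

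**Proof.** Fix $p\in A$. Put $\rho=1-g^p$, $\phi=c'/(x+c')$ and $\tau=1-c/c'$. Since $(x+c')(1-\tau\phi)=x+c$, we have

$$(x+c')\,\rho\,\bigl(1-(\tau\phi)^k\bigr)=(x+c)\,\rho\sum_{i=0}^{k-1}(\tau\phi)^i\in\mathcal C,\qquad k\ge1. \tag{4.4}$$

Let $v=U_p(\varepsilon\phi^n)$, so that

$$1-\tilde g^p=v+\rho(1-v).$$

For the first term, we have

$$(x+c')v=c'\sum_{\nu\ge1}u_\nu(p)\varepsilon^\nu\phi^{n\nu-1}\in\mathcal C.$$

For the second, put $\alpha_\nu=u_\nu(p)(\varepsilon\tau^{-n})^\nu\ge0$. Then $\sum_\nu\alpha_\nu\le U_p(1)<1$ and

$$1-v=\Bigl(1-\sum_{\nu\ge1}\alpha_\nu\Bigr)+\sum_{\nu\ge1}\alpha_\nu\bigl(1-(\tau\phi)^{n\nu}\bigr).$$

Since $(x+c')\rho=(x+c)\rho+(c'-c)\rho\in\mathcal C$, it follows from (4.4) that $(x+c')\rho(1-v)\in\mathcal C$. $\square$

**Lemma 5.** *Let $g$ be $A$-regular and let $(Q,N,K)$ be a test triple. If $\varepsilon$ is small enough, then for all sufficiently large $n$ the generator $\tilde g=g[\varepsilon,n^2,n]$ is $A$-regular and $D_1(\tilde g)\cap K=\emptyset$.*

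**Proof.** Write $\varepsilon=e^{-s}$, and consider the integrable functions $f_p(r)=U_p(\varepsilon e^{-r^2})$ on $\mathbb R$. At the frequency $y=2N\sqrt s$, we have

$$\int_{-\infty}^\infty f_p(r)\cos(yr)\,dr=e^{-2Ns}\sum_{\nu\ge1}u_\nu(p)\sqrt{\frac\pi\nu}\,e^{-s(\nu-N)^2/\nu}. \tag{4.5}$$

Here $(\nu-N)^2/\nu\ge1/(N+1)$ for $\nu\ne N$. The absolute values of the $u_\nu(p)$ have sum at most $e^{\theta|p|}$, and $u_N$ has a negative maximum on $K$. Hence, for all large $s$, (4.5) is negative for every $p\in K$. Fix such an $s$. Then no $f_p$ with $p\in K$ is positive definite.

If $c$ is the regularity constant of $g$, then $(1-c/n^2)^n\to1$. By Lemma 4, $g[\varepsilon,n^2,n]$ is $A$-regular for large $n$.

Suppose that, for infinitely many $n$, there is a point $p^{(n)}\in K\cap D_1(g[\varepsilon,n^2,n])$. Passing to a subsequence, we may assume that $p^{(n)}\to p\in K$. After a change of scale, the continuous functions

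$$F_n(r)=1-g^{p^{(n)}}(nr^2)\exp\Bigl(-p^{(n)}\cdot Q\bigl(\varepsilon(1+r^2/n)^{-n}\bigr)\Bigr)$$

are positive definite on $\mathbb R$. They are bounded in absolute value by $F_n(0)=1$, and they converge to $f_p(r)$ for $r\ne0$. By dominated convergence,

$$\iint f_p(r-r')\,\varphi(r)\overline{\varphi(r')}\,dr\,dr'\ge0\qquad\text{for all }\varphi\in L^1(\mathbb R).$$

Since $f_p$ is continuous, it is positive definite. This is a contradiction. $\square$

**Theorem 5.** *Let $A\subset\mathbb R^m_+$ be compact with $0\in A$. There is a generator $g$ such that*

$$D(g)=D_d(g)=\widehat A\qquad\text{for all }d\ge1. \tag{4.6}$$

*If $h$ is any generator with $A\subset D(h)$, then $g$ can be chosen arbitrarily close to $h$, uniformly on $[0,\infty[$.*

**Proof.** Generators $h$ with $A\subset D(h)$ exist: take $h_j(x)=(x/(1+x))^\kappa$, where $\kappa>0$ and $\kappa|p|\le1$ on $A$. It therefore suffices to prove the second assertion.

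For $c>0$, put

$$g^{(0)}_j(x)=\frac{1}{h_j(c)}\,h_j\!\left(\frac{cx}{c+x}\right).$$

The function $y\mapsto h_j(1/y)$ is bounded and uniformly continuous, and the reciprocal of $cx/(c+x)$ is $1/x+1/c$. Hence $g^{(0)}\to h$ uniformly as $c\to\infty$.

With $\phi=c/(c+x)$, we have $cx/(c+x)=c-c\phi$. For $p\in A$, the Taylor expansion of the Bernstein function $h^p$ about $c$ shows that $1-(g^{(0)})^p$ is a series in $\phi,\phi^2,\dots$ with non-negative coefficients. Thus $g^{(0)}$ is $A$-regular with constant $c$. We fix a large $c$.

For two generators, put

$$\Delta(g,\tilde g)=\max_j\,\sup_{x>0}\bigl|\log g_j(x)-\log\tilde g_j(x)\bigr|.$$

For a compact set $K\subset\mathbb R^m_+\setminus\{0\}$, the condition $D_1(g)\cap K=\emptyset$ is open with respect to $\Delta$. This follows from compactness of $K$, because pointwise limits of positive definite functions are positive definite.

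Let $\delta_0>0$, and let $K_1,K_2,\dots$ be as in (4.1). By Lemma 5 and (4.3), we can choose successively $A$-regular generators $g^{(k)}$ and numbers $\delta_k>0$ such that

$$\Delta(g^{(k)},g^{(k-1)})\le2^{-k}\min(\delta_0,\dots,\delta_{k-1}), \tag{4.7}$$

and such that

$$D_1(g)\cap K_k=\emptyset\qquad\text{whenever }\Delta(g,g^{(k)})\le\delta_k. \tag{4.8}$$

Each step multiplies the components by exponentials of continuous functions on $[0,\infty[$ which vanish at infinity. By (4.7), the sum of these functions converges uniformly. Hence $g^{(k)}$ converges to a generator $g$, and $\Delta(g,g^{(k)})\le\delta_k$ for every $k\ge0$.

We have $A\subset D(g)$ by passing to the limit. Theorem 3, (1.3), (4.1) and (4.8) now give

$$\widehat A\subset D(g)\subset D_d(g)\subset D_1(g)\subset\widehat A.$$

Finally, $g$ is uniformly close to the bounded function $g^{(0)}$ when $\delta_0$ is small. $\square$

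***Remark 2.*** A compact subset $K$ of $\mathbb R^m_+\setminus\widehat A$ is covered by the sets of finitely many test triples. Starting from $(x/(1+x))^\kappa$ and stopping after finitely many steps, we obtain a generator consisting of elementary functions with $\widehat A\subset D(g)$ and $D_1(g)\cap K=\emptyset$.

The proof of Theorem 5 changes the generator at larger and larger distances, and gives no control of the decay of $\rho_p$. If only complete monotonicity is in question, the behavior at both ends can be retained.

**Theorem 6.** *Let $A\subset\mathbb R^m_+$ be compact with $0\in A$, let $\kappa>0$ satisfy $\kappa|p|\le1$ on $A$, and let $\delta_0>0$. There is a generator $g$ with $D(g)=\widehat A$ and*

$$g_j(x)=\left(\frac{x}{1+x}\right)^\kappa e^{\xi_j(x)},\qquad|\xi_j(x)|\le\frac{\delta_0}{(1+x)^2}, \tag{4.9}$$

*where the $\xi_j$ are continuous on $[0,\infty[$. In particular, for $p\ne0$, the function $1-\rho_p(x)$ is asymptotic to a positive multiple of $x^{\kappa|p|}$ as $x\to0$, and $\rho_p(x)\sim\kappa|p|/x$ as $x\to\infty$.*

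**Proof.** Consider the $A$-regular generators for which each $\log g_j$ extends holomorphically to the right half-plane and satisfies $\log g_j(1+\mathrm iy)\to0$ as $y\to\pm\infty$. The generator with components $(x/(1+x))^\kappa$ is of this kind, with constant $1$, by the binomial series in $1/(1+x)$.

Let $g$ be such a generator, with constant $c$. Let $(Q,N,K)$ be a test triple and let $0<\varepsilon<e^{-c}$. By Lemma 4 and (4.2), $\tilde g=g[\varepsilon,n,n]$ is of the same kind for large $n$. We claim that also $D(\tilde g)\cap K=\emptyset$ for large $n$.

Otherwise, letting $n\to\infty$ along a subsequence, we find a point $p\in K$ such that

$$f(x)=1-g^p(x)\bigl(1-U_p(\varepsilon e^{-x})\bigr)$$

is the Laplace transform of a positive measure $\mu$. This identity extends to the right half-plane. It follows that $f(1+\mathrm iy)-U_p(\varepsilon e^{-1-\mathrm iy})\to0$ as $y\to\pm\infty$. Therefore

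$$e^{-N}\mu(\{N\})=\lim_{T\to\infty}\frac1{2T}\int_{-T}^Te^{\mathrm iNy}f(1+\mathrm iy)\,dy=u_N(p)\,\varepsilon^Ne^{-N}<0,$$

which is impossible. This proves the claim.

For $n\ge2$, the right-hand side of (4.3) with $c'=n$ is at most $4\theta\varepsilon(1+x)^{-2}$. We may thus repeat the iteration (4.7)–(4.8), starting from $(x/(1+x))^\kappa$, with $D$ in place of $D_1$ and with the weight $(1+x)^2$ inserted in the supremum defining $\Delta$. The required openness holds because $\mathcal C$ is stable under pointwise limits. The limit satisfies (4.9) and $D(g)=\widehat A$. $\square$

Combining Theorems 3 and 5, we obtain the classification.

**Theorem 7.** *Let $m\ge1$. For a set $D\subset\mathbb R^m_+$, the following statements are equivalent:*

(i) $D=D(g)$ *for some generator $g$;*

(ii) *there is a generator $g$ such that $D=D_d(g)$ for every $d\ge1$;*

(iii) *$D$ is compact, contains $0$ and is saturated.*

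**Proof.** The implication (ii) $\Rightarrow$ (i) follows from (1.3), and (i) $\Rightarrow$ (iii) is Theorem 3(ii). Theorem 5 with $A=D$ gives (iii) $\Rightarrow$ (ii). $\square$

If $D$ contains a non-zero point of each coordinate axis, then a positive power of each $g_j$ is a Bernstein function. In that case the $g_j$ are distribution functions, as in (1.1).

The next statement makes no reference to generators, and it allows quotients as well as products.

**Corollary 1.** *Let $A\subset\mathbb R^m$ be compact with $0\in A$, and assume that the closure $W$ of $\operatorname{cone}A$ contains no line. For $q\in\mathbb R^m$, the implication*

$$g^p\in\mathcal B\ \text{ for all }p\in A\quad\Longrightarrow\quad g^q\in\mathcal B$$

*holds for all positive functions $g_1,\dots,g_m$ on $]0,\infty[$ if and only if $q\in\operatorname{cone}(A\cap(q+W))$.*

**Proof.** Both conditions are invariant under invertible linear maps of the exponents, since $g^p=\exp(p\cdot\log g)$. The dual cone of $W$ has interior points and hence contains a basis. Using this basis as coordinates, we may assume that $A\subset\mathbb R^m_+$.

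If $q\in\mathbb R^m_+$, apply Theorems 3 and 5. If some $q_j<0$, both conditions fail. For the first, take $g_j(x)=x^\kappa$ with small $\kappa>0$, and let the other components be $1$. $\square$

**Corollary 2.** *Let $\mathcal F$ be any collection of non-empty subsets of $\{1,\dots,m\}$ which contains the one-point sets. There are Bernstein functions $g_1,\dots,g_m$, forming a generator, such that for every non-empty $J\subset\{1,\dots,m\}$ the function*

$$1-\prod_{j\in J}g_j(\|\mathbf x\|^2)$$

*is positive definite on every $\mathbb R^d$ if $J\in\mathcal F$, and on no $\mathbb R^d$ if $J\notin\mathcal F$.*

**Proof.** Let $A$ consist of $0$ and the indicator vectors $\mathbf 1_I$ with $I\in\mathcal F$. Suppose that $\mathbf 1_J\in\widehat A$. Then $\mathbf 1_J=\sum_i\lambda_i\mathbf 1_{I_i}$ with $\lambda_i>0$, $I_i\in\mathcal F$ and $I_i\supset J$. The equation forces $I_i\subset J$, so $J\in\mathcal F$. Now apply Theorem 5. $\square$

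## 5. Comparison with Stieltjes models and some conclusions

When $\rho_p$ is required to be a Stieltjes function, the possible regions are much more restricted. The following description is a direct consequence of Theorem 1, and the convexity in it is Berg's theorem [2].

**Theorem 8.** *A set $E\subset\mathbb R^m_+$ equals $\{p\in\mathbb R^m_+\mid\rho_p\in\mathcal S\}$ for some generator if and only if $E$ is compact and convex, contains $0$, and satisfies $E=W(E)\cap(E-W(E))$.*

**Proof.** If $\rho_p\in\mathcal S$, then $g^p$ is a complete Bernstein function by Theorem 1. Conversely, a bounded complete Bernstein function has the form $a+\int x(x+t)^{-1}\,d\mu(t)$ with $\mu$ finite. If this is $g^p$, then $\rho_p=\int t(x+t)^{-1}\,d\mu(t)\in\mathcal S$.

Let $E$ be the set of these $p$, and let $V$ be its linear span. For $p\in V$, the function $\log g^p$ extends holomorphically to the cut plane. By Theorem 1, $E$ is defined in $V\cap\mathbb R^m_+$ by the linear inequalities $0\le\Im\log g^p(z)\le\pi$ for $\Im z>0$. It is bounded because $E\subset D(g)$. The stated properties follow.

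Conversely, let $E$ have these properties. Let $(a_k)$ be dense in the set of vectors $a$ with $0\le a\cdot p\le1$ on $E$. A point outside $E$ can be strictly separated from one of the closed convex sets $W(E)$ and $E-W(E)$. This shows that

$$E=\{p\mid0\le a_k\cdot p\le1\text{ for all }k\}.$$

Define a vector function $\eta$ as follows. On $]0,1[$, put $\eta=(\kappa,\dots,\kappa)$, where $\kappa>0$ and $\kappa|p|\le1$ on $E$. Put $\eta=a_k$ on disjoint open intervals $I_k\subset[1,2]$, chosen so short that $\eta$ is integrable. Put $\eta=0$ elsewhere. Formula (2.1), applied to the components of $\eta$, gives a generator, and its Stieltjes region is $E$ by Theorem 1. $\square$

The following examples show how much more is allowed by Theorem 7.

(a) *Every compact convex subset of $\mathbb R^m_+$ containing $0$ is a permissible region.* Indeed, if $0\ne q=\sum_i\lambda_ip^{(i)}$ with $\lambda_i\ge0$ and $|p^{(i)}|\ge|q|$, then $\sum_i\lambda_i\le1$.

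(b) *Every non-empty compact subset of $\mathbb R^m_+$ which is stable under decreasing the coordinates is a permissible region.* Every non-zero point of its hull lies coordinatewise below a point of the set.

(c) *The hull of $\{(0,0),(1,0),(0,1),(2,1),(1,2)\}$* consists of the four segments joining the origin to the other points, together with the quadrilateral

$$\{q\in[0,1]^2\mid q_1/2\le q_2\le2q_1\}.$$

The four segments alone form a compact star-shaped set which is not a permissible region.

(d) *Let $\Gamma\subset\mathbb R^3_+$ be a circular cone with vertex $0$. Every non-empty compact subset of its boundary which is star-shaped with respect to $0$ is a permissible region.* Indeed, if $p$ is on the boundary and $q,\,p-q\in\Gamma$, then $q$ lies on the segment from $0$ to $p$. In particular, a three-parameter family can be permissible exactly on a Cantor set of segments.

Theorem 5 also shows that permissible regions are unstable. Any saturated subset of $D(h)$ is the exact region, in every dimension, of a generator arbitrarily close to $h$.

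Finally, saturation is not a property of variograms on arbitrary sets. On a set of three points, a variogram is a triple of squared side lengths of a triangle. Take $0<a<1/4$ and

$$g_1=(1,a^{-1},a^2),\qquad g_2=(1,a^2,a^{-1}).$$

Then $g_1^2g_2=(1,1,a^3)$ and $g_1g_2^2=(1,a^3,1)$ are variograms, and so are all small positive powers of $g_1$ and $g_2$. However, $g_1g_2=(1,a,a)$ is not a variogram. In a fixed Euclidean dimension $d$, Theorem 7 shows that every saturated set occurs as $D_d(g)$. We have not determined which further sets, if any, occur there.
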